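\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{The Price of Maximal Regularity for ReLU MLPs\\ with Fixed Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong and Kratsios built ReLU multilayer perceptrons (MLPs) whose hidden layers are fixed and whose output weights are $N$ samples of a target on $[0,1]^d$. These networks converge at the optimal sampling rate $N^{-1/d}$ and inherit every concave modulus of the target exactly, when distances are measured in $\ell^1$. We ask: \emph{for which norms is this possible, and what does maximal regularity cost for the others?}

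We answer the first question completely. The rate $N^{-1/d}$ is attainable if and only if the unit ball is a polytope whose vertex directions are \emph{algebraic} in some coordinates. For the Euclidean norm, and for $\ell^p$ with $2\le p<\infty$, the optimal rate is $N^{-2/(3d-1)}$ when $d\ge4$, and the same up to a logarithm when $d=3$. Random samples attain this rate and grids do not. With noisy labels, maximally regular linear smoothers are therefore minimax optimal in dimensions $3,4,5$ and in no higher dimension. Finally, if the networks must also interpolate, only two families of norms remain, and the Kuhn triangulation serves both.
\end{abstract}

\section{Introduction}

A network is easiest to train and to analyse when only its last layer depends on the data, and depends on it linearly. It is easiest to certify when it is no rougher than the function it approximates. Hong and Kratsios \cite[Theorem 4.1]{HK} obtained both properties at no cost in accuracy. Their approximator has the form
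\begin{equation}\label{eq:scheme}
Tf(x)=\sum_{i=1}^N f(z_i)\,\varphi_i(x),
\end{equation}
where the nodes $z_i$ form a grid and the features $\varphi_i$ are fixed ReLU MLPs. If $f$ has a concave modulus $\omega$, then $Tf$ has the same modulus and lies within $\omega(\mathcal O(N^{-1/d}))$ of $f$. They call the first property \emph{maximal regularity}. They also show that, up to reflections, only the Kuhn triangulation of the cube produces it \cite[Theorem 6.1]{HK}.

Both results concern the $\ell^1$ norm. Robustness certificates and Wasserstein critics usually involve other norms, and an exact constant does not survive a change of norm. We determine when the phenomenon persists. The nodes and the features may be chosen freely, so our negative results apply to hidden layers of any size and with any activation. The answer is arithmetic.

\begin{theorem}[When Maximal Regularity Is Free]\label{thm:intro1}
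Maximally regular approximators of the form \eqref{eq:scheme} attain the rate $N^{-1/d}$ if and only if the unit ball is a polytope and, in some linear coordinates, each vertex is a multiple of a vector with algebraic entries.
\end{theorem}

Thus the rate is attainable for $\ell^\infty$ and for every centrally symmetric regular polygon. It is not attainable for an octagon whose vertices lie on lines of slopes $0,\infty,1,\pi$, because the cross-ratio of these lines is transcendental. For the Euclidean norm we find the size of the loss.

\begin{theorem}[The Euclidean Rate]\label{thm:intro2}
For the Euclidean norm and $d\ge4$, the best rate of a maximally regular approximator \eqref{eq:scheme} is of exact order $N^{-2/(3d-1)}$. For $d=3$ this holds up to a logarithmic factor. Independent uniform nodes attain this rate, whereas a uniform grid cannot do better than $N^{-2/(3d)}$.
\end{theorem}

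The full versions are Theorems \ref{thm:alg} and \ref{thm:lp}.

\subsection{Technical Contributions: New Proof Techniques}
We read \eqref{eq:scheme} as a random rounding of $x$ to a node. Maximal regularity says that the rounding is nonexpansive in the Wasserstein distance. Its mean must keep up with $x$, and this uses almost the whole transport budget. Hence, when $x$ moves towards an exposed point of the unit ball, mass must move between nodes in almost the same direction.

For a round ball, a typical node must then see nearby nodes in many directions, which gives the lower bound in Theorem \ref{thm:intro2}. For a polytope, a blow-up limit produces a large planar set with four small projections, and sumset estimates force a cross-ratio to be algebraic. In the other direction, we round in a higher-dimensional lattice built from a number field. For random nodes, we show that a target can create a large sampling error only by leaving enough slack in the Lipschitz constraint to absorb it.

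\subsection{Further Results}
\paragraph{A critical dimension for learning.} With noisy labels and $d\ge3$, maximal regularity in the Euclidean norm is free for linear smoothers exactly when $d\le5$ (Corollary \ref{cor:stat}).

\paragraph{Features of either sign.} Suppose that only the Lipschitz constant has to be preserved. The rate $N^{-1/d}$ still requires a polytope, and the Euclidean loss is still polynomial. This covers every method that is linear in the labels (Section \ref{s:impl}).

\paragraph{Interpolation.} The networks of \cite{HK} also interpolate. Theorem \ref{thm:interp} lists all norms for which this is possible on $\R^d$.

\subsection{Organization of Paper}
Section \ref{s:lit} reviews earlier work and Section \ref{s:prelim} fixes the setting. The main theorems are in Section \ref{s:main} and their consequences in Section \ref{s:impl}. Section \ref{s:disc} treats interpolation and records what remains open. Section \ref{s:proofs} contains the proofs.

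\section{Related Literature}\label{s:lit}

\subsection{Networks with a Prescribed Lipschitz Constant}
Hong, Ghoukasian and Kratsios \cite{HGK} give a regression formula on metric spaces that matches the Lipschitz constant of the target. Goujon \cite{Gou} and Murari, Furuya and Sch\"onlieb \cite{MFS} prove universality of $1$-Lipschitz networks in the Euclidean norm. These constructions are nonlinear in the labels. Without a regularity constraint, linear sampling methods already attain the rate $N^{-1/d}$; see \cite{KU} for optimal recovery in general.

\subsection{Linear Operators on Lipschitz Functions}
The correspondence between linear extension operators and Wasserstein-Lipschitz random maps is developed in \cite{LN,AP}. Lancien and Perneck\'a \cite{LP} use the fact that multilinear interpolation preserves the $\ell^1$ Lipschitz constant. For any norm on $\R^d$, finite-rank approximations of the identity that do not increase the Lipschitz constant exist by Godefroy and Kalton \cite{GK}; see also \cite{PS}. We know of no earlier determination of the number of samples that such operators need. Theorem \ref{thm:interp} is close in spirit to Karzanov's classification of graph metrics for the $0$-extension problem \cite{Kar}.

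\subsection{Tools from Other Areas}
Konyagin and {\L}aba \cite{KL} found a dichotomy between algebraic and transcendental slopes for distance sets of polygonal norms in the plane. Their work is the model for the arithmetic part of Theorem \ref{thm:intro1}, and we use their sumset theorem. Our construction for algebraic polytopes combines box splines \cite{BHR} with Meyer's cut-and-project sets \cite{Mey}. Our construction on random nodes is a Nadaraya--Watson smoother reparametrized by its barycentre, a device of M\"uller and Song \cite{MS}. What is new there is the bound on its Lipschitz constant.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
Fix $d\ge2$, $Q=[0,1]^d$ and a norm $\|\cdot\|$ on $\R^d$. Lipschitz constants, unit vectors, closed balls $B(x,r)$ and the $1$-Wasserstein distance $\W$ refer to this norm. The Euclidean norm is $|\cdot|$, and $\jp z=(1+|z|^2)^{1/2}$. The constants $c,C>0$ depend only on $d$ and the norm unless we say otherwise.

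A unit vector $v$ is \emph{exposed} if there is a vector $a_v$ with $a_v\cdot z\le\|z\|$ for all $z$, with equality exactly on the ray $[0,\infty)v$. The unit ball is a polytope if and only if it has finitely many exposed points \cite[Theorem 18.6]{Roc}, and these are then its vertices. In that case every $z$ is a nonnegative combination of vertices with coefficients summing to $\|z\|$.

\subsection{Regular Schemes}
As in \cite{HK}, a \emph{modulus of regularity} is a nondecreasing concave $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $f$ is \emph{$\omega$-regular} if $|f(x)-f(y)|\le\omega(\|x-y\|)$ for all $x,y$.

\begin{definition}
A \emph{scheme} is an operator \eqref{eq:scheme} with distinct nodes $z_i\in Q$ and arbitrary features $\varphi_i:Q\to\R$. It is \emph{$\eps$-regular} if, for every modulus $\omega$ and every $\omega$-regular $f:Q\to\R$,
\[
Tf\text{ is $\omega$-regular}\qquad\text{and}\qquad \sup_Q|Tf-f|\le\omega(\eps).
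\]
It is \emph{weakly $\eps$-regular} if this holds for the moduli $\omega(t)=Lt$, $L\ge0$. The least numbers of nodes of such schemes are denoted by $N(\eps)$ and $N_w(\eps)$.
\end{definition}

Testing on the distance to the nodes gives $N(\eps)\ge N_w(\eps)\ge c\eps^{-d}$. The theorem of \cite{HK} gives $N(d/(2n))\le(n+1)^d$ for $\ell^1$. Throughout, we write $\mu_x=\sum_i\varphi_i(x)\delta_{z_i}$.

\begin{lemma}[Schemes as Random Roundings]\label{lem:round}
A scheme is $\eps$-regular if and only if all $\mu_x$ are probability measures and
\begin{equation}\label{eq:round}
\W(\mu_x,\mu_y)\le\|x-y\|,\qquad \W(\mu_x,\delta_x)\le\eps\qquad\text{for all }x,y.
\end{equation}
\end{lemma}

\subsection{Realization by ReLU MLPs}
\begin{lemma}\label{lem:relu}
Every $\eps$-regular scheme can be replaced by a $2\eps$-regular scheme on the same nodes whose features are ReLU MLPs of depth at most $\lceil\log_2d\rceil+4$. This does not increase $\max_i\sup_Q\varphi_i$.
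\end{lemma}

All upper bounds in Section \ref{s:main} are therefore attained by ReLU MLPs in which only the last layer depends on the target. We count samples, and do not optimize the width of the fixed layers.

\section{Main Results}\label{s:main}

\subsection{Approximation Guarantees}

\begin{theorem}[Arithmetic Dichotomy]\label{thm:alg}
For any norm on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] $N(\eps)=\mathcal O(\eps^{-d})$ as $\eps\to0$.
\item[(ii)] $\liminf_{\eps\to0}\eps^dN(\eps)<\infty$.
\item[(iii)] The unit ball is a polytope and, in some linear coordinates, every vertex is a real multiple of a vector with algebraic entries.
\end{enumerate}
If the unit ball is not a polytope, then even $\eps^dN_w(\eps)\to\infty$.
\end{theorem}

\begin{theorem}[Sharp Rate for Round Norms]\label{thm:lp}
Let the norm be $\ell^p$, and let $\eps,\delta>0$ be small enough.
\begin{enumerate}
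\item[(i)] If $1<p<\infty$, then
\[
N(\eps)\ge c\,\eps^{-(3d-1)/2}\qquad\text{and}\qquad N_w(\eps)\ge c\,\eps^{-d-(d-1)/4}.
\]
A weakly $\eps$-regular scheme with nodes in $\frac1n\Z^d$ must have $n\ge c\,\eps^{-3/2}$.
\item[(ii)] Let $2\le p<\infty$ and $d\ge3$. Put $\Lambda_\delta=\log(1/\delta)$ if $d=3$ and $\Lambda_\delta=1$ if $d\ge4$. If $N\ge2^d\delta^{-(3d-1)/2}\Lambda_\delta$, then with probability at least $1-\delta$, a sample of $N$ independent uniform points of $Q$ is the node set of a $C\delta$-regular scheme with $\varphi_i\le C/(N\delta^d)$.
\end{enumerate}
In particular, $N(\eps)\asymp\eps^{-(3d-1)/2}$ for $2\le p<\infty$ and $d\ge4$.
\end{theorem}

\subsection{Statistical Guarantees}
Suppose that we observe $Y_i=f(z_i)+\zeta_i$, with independent centred noise of variance one. Given the nodes, the worst-case pointwise risk of a scheme is
\[
\mathcal R(T)=\sup_{x\in Q}\ \sup_{\Lip(f)\le1}\E\Big|\sum_iY_i\varphi_i(x)-f(x)\Big|^2 .
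\]
Without a regularity constraint, the minimax rate is $N^{-2/(d+2)}$ \cite{Sto}.

\begin{corollary}[Critical Dimension]\label{cor:stat}
Let the norm be $\ell^p$ with $2\le p<\infty$, let $d\ge3$, and let the nodes be independent and uniform. With probability tending to one, the infimum of $\mathcal R(T)$ over schemes that are $\eps$-regular for some $\eps$ has exact order
\[
N^{-2/(d+2)}\quad\text{if }d\le5,\qquad\qquad N^{-4/(3d-1)}\quad\text{if }d\ge5 .
\]
The lower bound holds for every choice of nodes.
\end{corollary}

\section{Implications of Theorem \ref{thm:lp}}\label{s:impl}

The loss disappears when the hidden layers may depend on the labels. Take a grid of mesh $h$, let $L$ be the Lipschitz constant of $f$ on it, and choose a polyhedral norm with $(1-h)\|\cdot\|\le\|\cdot\|'\le\|\cdot\|$. McShane's formula \cite{McS}
\[
x\mapsto\min_i\big(f(z_i)+L\|x-z_i\|'\big)
\]
defines an $L$-Lipschitz ReLU MLP. It is within $CLh$ of $f$ at the nodes, and so within $C\Lip(f)h$ of $f$ on $Q$. Thus $\mathcal O(\eps^{-d})$ samples suffice in every norm.

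Kernel regression, tangent-kernel regression and last-layer least squares, with fixed tuning parameters, all have the form \eqref{eq:scheme}. By Theorem \ref{thm:lp}(i), none of them can give the same two guarantees in the Euclidean norm with fewer than $c\eps^{-d-(d-1)/4}$ samples. This remains true if the Lipschitz constant may grow by a factor $1+\mathcal O(\eps)$, since contracting the input removes such a factor at a cost $\mathcal O(\eps)$ in accuracy.

\section{Discussion}\label{s:disc}

\subsection{Interpolation Leads Back to the Kuhn Triangulation}
To keep the shape of the cube from favouring particular norms, we work here on the whole space. An \emph{interpolating scheme} is a family $(\mu_x)_{x\in\R^d}$ of probability measures on a locally finite set $\Gamma\subset\R^d$ that satisfies \eqref{eq:round} for some finite $\eps$ and has $\mu_z=\delta_z$ for $z\in\Gamma$. It is a \emph{ReLU} scheme if, on each bounded cube, only finitely many features are nonzero and these are piecewise affine. The construction of \cite{HK} on $\Z^d$ is an example. Write $\one_I=\sum_{i\in I}e_i$.

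\begin{theorem}[Classification of Interpolating Norms]\label{thm:interp}
An interpolating scheme exists if and only if the unit ball is a polytope whose vertices, in some linear coordinates, span exactly the lines
\[
\R e_1,\dots,\R e_d\qquad\text{and}\qquad \R\one_I\quad(I\in\mathcal I),
\]
where $\mathcal I$ is a family of pairwise disjoint subsets of $\{1,\dots,d\}$ of size at least two. An interpolating ReLU scheme exists if and only if one can take $\mathcal I=\emptyset$ or $\mathcal I=\{\{1,\dots,d\}\}$. In both cases, interpolation on the Kuhn triangulation is such a scheme.
\end{theorem}

For example, $\ell^\infty$ admits an interpolating scheme exactly when $d\le3$, although it admits the rate $N^{-1/d}$ in every dimension.

\subsection{What Is Not Settled}
We do not determine the Euclidean exponent in the plane, nor whether the logarithm is needed when $d=3$. For $1<p<2$ we prove only lower bounds. For weakly regular schemes, we do not know the sharp Euclidean exponent or whether the algebraic condition is necessary.

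\section{Proofs}\label{s:proofs}

\subsection{Proofs of Lemmas \ref{lem:round} and \ref{lem:relu}}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $T$ be $\eps$-regular. Constant targets give $\sum_i\varphi_i=1$. Each $\varphi_i$ is the image of a Lipschitz function, so it is continuous. Fix a point $x$ that is not a node, take $\omega(t)=1$ for $t>0$, and let $f$ be the indicator of $\{z_i:\varphi_i(x)>0\}$. The error bound gives $\sum_i\varphi_i(x)_+\le1$, so all $\varphi_i(x)\ge0$. By continuity this also holds at the nodes. Kantorovich duality now gives \eqref{eq:round}.

Conversely, let $(Z,Z')$ be an optimal coupling of $\mu_x$ and $\mu_y$. By Jensen's inequality,
\[
|Tf(x)-Tf(y)|\le\E\,\omega(\|Z-Z'\|)\le\omega(\|x-y\|).
\]
In the same way, $|Tf(x)-f(x)|\le\E\,\omega(\|Z-x\|)\le\omega(\eps)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relu}]
Contract the input towards the centre of $Q$ by a factor $1-\eta$, and mollify in $x$ at a scale much smaller than $\eta$. For small $\eta$, this gives smooth features with $\W(\mu_x,\mu_y)\le(1-\eta)\|x-y\|$ and error at most $3\eps/2$. Replace the features by their interpolants on a fine Kuhn mesh. These are ReLU MLPs of the stated depth by \cite[Theorem 4.1 and its proof]{HK}. Their values are averages of the original probability vectors. As the mesh is refined, the finitely many features and their gradients converge uniformly, so \eqref{eq:round} eventually holds with error $2\eps$.
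\end{proof}

\subsection{Alignment Lemmata}
Let $T$ be weakly $\eps$-regular and put $b(x)=\sum_i\varphi_i(x)z_i$. Linear targets show that $b$ is nonexpansive and that $\|b(x)-x\|\le\eps$. For exposed $v$ and $t\ge0$, define the \emph{defect}
\[
\Delta_v(x,t)=t-a_v\cdot\big(b(x+tv)-b(x)\big)\ge0 .
\]
Let $\E_x$ denote the average over $x\in Q'=[\frac14,\frac34]^d$, and let $m(x)$ be the number of nodes in $B(x,40\eps)$. For $t\le c$,
\begin{equation}\label{eq:avg}
\E_x\Delta_v(x,t)\le C\eps t,\qquad \E_x m(x)\le CN\eps^d .
\end{equation}
Indeed, $\int_{Q'}\Delta_v$ is the difference between the integrals of $a_v\cdot(b(x)-x)$ over $Q'$ and over $Q'+tv$. These sets differ by volume at most $Ct$. The second bound is Fubini's theorem.

By Kantorovich duality, $\mu_{x+tv}-\mu_x=\sum_{i,j}\gamma_{ij}(\delta_{z_j}-\delta_{z_i})$ with $\gamma_{ij}\ge0$ and $\sum\gamma_{ij}\|z_j-z_i\|\le t$. For a regular scheme we take $\gamma$ to be an optimal coupling. In either case
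\begin{equation}\label{eq:excess}
\sum_{i,j}\gamma_{ij}\big(\|z_j-z_i\|-a_v\cdot(z_j-z_i)\big)\le\Delta_v(x,t),
\end{equation}
and every term is nonnegative. The \emph{direction} of a pair of distinct points $(z,z')$ is $(z'-z)/\|z'-z\|$.

\begin{lemma}\label{lem:pair}
For $x\in Q'$ and exposed $v$, some pair of nodes in $B(x,40\eps)$ has a direction $w$ with $1-a_v\cdot w\le\Delta_v(x,8\eps)/(2\eps)$.
\end{lemma}

\begin{proof}
Let $t=8\eps$, $y=x+tv$ and $f(z)=(t-\|z-y\|)_+$. Then
\[
\sum\gamma_{ij}\big(f(z_j)-f(z_i)\big)=Tf(y)-Tf(x)\ge t-2\eps=6\eps .
\]
A pair not contained in $B(y,3t)$ has $|f(z_j)-f(z_i)|\le\|z_j-z_i\|/2$, so such pairs contribute at most $4\eps$. The pairs inside $B(y,3t)\subset B(x,40\eps)$ therefore have $\sum\gamma_{ij}\|z_j-z_i\|\ge2\eps$. Now apply \eqref{eq:excess}.
\end{proof}

\subsection{Proof of the Main Result (Theorem \ref{thm:alg})}
Clearly (i) implies (ii). Step 1 shows that (iii) implies (i). Steps 2--5 show that (ii) implies (iii), and Step 2 also proves the last assertion.

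\paragraph{Step 1: Rounding in a number field.}
Choose positive multiples $w$ of the vertices, all with entries in one real number field $\mathbb Q(\theta)$, of degree $r$. Write $w=(P_1(\theta),\dots,P_d(\theta))$ with rational polynomials $P_j$. Let $M$ be the companion matrix of the minimal polynomial of $\theta$. Since $\theta$ is a simple eigenvalue of $M$, it has a left eigenvector $\xi$ and a right eigenvector $\eta$ in $\R^r$ with $\xi\cdot\eta=1$. Define linear maps $\pi:(\R^r)^d\to\R^d$, $\iota:\R^d\to(\R^r)^d$ and $A_w:\R^r\to(\R^r)^d$ by
\[
\pi y=(\xi\cdot y_j)_j,\qquad \iota x=(x_j\eta)_j,\qquad A_wq=(P_j(M)q)_j .
\]
Then $A_w$ is rational, $\pi\iota=\mathrm{id}$, $A_w\eta=\iota w$ and $\pi A_wq=(\xi\cdot q)w$.

The vector $\eta$ lies in a simplex with rational vertices inside the half-space $\{\xi\cdot q>0\}$. Clearing denominators, we can write $\eta=\sum_sc_sq_s$ with $c_s\ge0$, $\xi\cdot q_s>0$ and $k_{w,s}:=A_wq_s\in\Z^{rd}$. Hence
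\begin{equation}\label{eq:lift}
\iota w=\sum_sc_sk_{w,s},\qquad \sum_sc_s\|\pi k_{w,s}\|=\|w\| .
\end{equation}
Let $\mathcal K$ be the finite set of all $k_{w,s}$, and let $(U_k)_{k\in\mathcal K}$ be independent and uniform on $[0,1)$. For $y\in\R^{rd}$, let $\nu_y$ be the law of
\[
\pi\Big\lfloor y+\sum_{k\in\mathcal K}U_kk\Big\rfloor,
\]
where the floor acts coordinatewise. For $0\le t\le1$ we have $U_k+t=U_k'+J$, where $U_k'$ is uniform on $[0,1)$ and $J\in\{0,1\}$ has mean $t$. The integer vector $Jk$ passes through the floor. This coupling gives
\begin{equation}\label{eq:shift}
\W(\nu_{y+tk},\nu_y)\le t\|\pi k\|,
\end{equation}
and the bound extends to all $t\ge0$ by subdivision.

Put $\mu_x=\nu_{\iota x}$. By \eqref{eq:lift} and \eqref{eq:shift}, $\W(\mu_{x+tw},\mu_x)\le t\|w\|$. Decomposing $y-x$ into vertices yields $\W(\mu_x,\mu_y)\le\|x-y\|$. The lattice points used by $\mu_x$ lie within a bounded distance of $\iota x$. Thus $\mu_x$ is supported in $B(x,C)$, and $\mathcal O(h^{-d})$ nodes are used as $x$ ranges over $h^{-1}Q$. Rescale by $h$, and contract the input towards the centre of $Q$ by a factor $1-Ch$ so that all nodes used lie in $Q$. By Lemma \ref{lem:round}, the result is a $C'h$-regular scheme.

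\paragraph{Step 2: The ball is a polytope.}
Suppose that weakly $\eps$-regular schemes with $N\le A\eps^{-d}$ exist along a sequence $\eps\to0$. For the rest of this proof, constants may depend on $A$. Let $V$ be any finite set of exposed points. By \eqref{eq:avg} and Markov's inequality, some $x\in Q'$ has $m(x)\le C$ and $\sum_{v\in V}\Delta_v(x,8\eps)\le C\eps^2\#V$.

Lemma \ref{lem:pair} assigns to each $v\in V$ one of at most $m(x)^2$ directions $w$, with $1-a_v\cdot w\le C\eps\#V$. Since $v$ is exposed, $w\to v$ as $\eps\to0$. The assignment is therefore eventually injective, and $\#V\le C^2$. So the ball is a polytope.

\paragraph{Step 3: A blow-up limit.}
Now assume that the schemes are regular, and fix a large $R$. We claim that there are a set $\Gamma$ of at most $CR^d$ points and probability measures $\bar\mu_x$, for $x\in B(0,R)$, with these properties:
\begin{enumerate}
\item[(a)] $\bar\mu_x(\Gamma\cap B(x,8))\ge7/8$;
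\item[(b)] if $x'-x$ is parallel to a vertex $v$, then $\bar\mu_x$ and $\bar\mu_{x'}$ have the same image in $\R^d/\R v$.
\end{enumerate}
Here $C$ does not depend on $R$.

By Fubini's theorem, \eqref{eq:avg} and Markov's inequality, we can choose $y\in Q'$ such that $B(y,2R\eps)$ contains at most $CR^d$ nodes and
\[
\sum_{v\text{ vertex}}\int_{B(0,R)}\int_0^{2R}\eps^{-1}\Delta_v(y+\eps x,\eps t)\,dt\,dx\le C_R\,\eps .
\]
The integrands are nonnegative and uniformly Lipschitz, so they tend to zero uniformly. Push $\mu_{y+\eps x}$ forward by $z\mapsto(z-y)/\eps$. The resulting measures satisfy \eqref{eq:round} with error $1$, so they are tight and equicontinuous in $x$. Along a subsequence they converge weakly to some $\bar\mu_x$ for every $x$, and the rescaled nodes in $B(0,2R)$ converge to a set $\Gamma$.

Inside the open ball of radius $2R$, the measure $\bar\mu_x$ is carried by $\Gamma$. Also $\W(\bar\mu_x,\delta_x)\le1$, and (a) follows. For (b), we may assume $x'=x+tv$ with $t\ge0$. Take a weak limit $(Z,Z')$ of the rescaled optimal couplings. By \eqref{eq:excess} and lower semicontinuity, $\|Z'-Z\|=a_v\cdot(Z'-Z)$ almost surely. Hence $Z'-Z\in\R v$.

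\paragraph{Step 4: Cross-ratios are algebraic.}
Call a nonzero linear functional \emph{admissible} if its kernel is spanned by vertices. We claim:
\begin{equation}\label{eq:claim}
\text{if $X,Y$ are linearly independent and $X,\,Y,\,X+Y,\,X+\lambda Y$ are admissible, then $\lambda$ is algebraic.}
\end{equation}
We use two results on finite sets of real numbers.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} \cite[Theorem 2.29 and Exercise 6.4.10]{TV}. For every $L$ there is an $L'$ with the following property. Suppose that $G\subset A\times B$ has at least $R^2/L$ elements, and that $A$, $B$ and $\{a+b:(a,b)\in G\}$ have at most $LR$ elements each. Then some $A'\subset A$ and $B'\subset B$ satisfy $\#(G\cap(A'\times B'))\ge R^2/L'$ and $\#(A'+B')\le L'R$.
\item \emph{Konyagin--{\L}aba} \cite{KL}. If $\lambda$ is transcendental, then $\#(B+\lambda B)/\#B\to\infty$ as $\#B\to\infty$.
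\end{itemize}
In this step, constants may depend on $X,Y,\lambda$ but not on $R$. We may assume $\lambda\ne0$.

Let $l$ be one of the four functionals, and fix $w$ with $l(w)=1$. Two points of $B(0,cR)$ with the same value of $l$ are joined inside $B(0,R)$ by $d-1$ steps parallel to vertices in $\ker l$. By (b), the law of $l$ under $\bar\mu_x$ depends only on $l(x)$ for $x\in B(0,cR)$.

Choose $c_1$, and then $c_2$, so small that each segment $y+[-c_1R,c_1R]w$ with $y\in B(0,c_2R)$ lies in $B(0,cR)$ and meets every level set of $l$ that meets $B(0,c_2R)$. A given point is within distance $8$ of at most a fraction $CR^{1-d}$ of these segments. Hence one of the segments has at most $CR$ points of $\Gamma$ within distance $8$. Let $A_l$ be the set of values of $l$ at those points. By (a),
\[
\#A_l\le CR,\qquad \bar\mu_x\{z:l(z)\in A_l\}\ge7/8\quad\text{for all }x\in B(0,c_2R).
\]
So every $x\in B(0,c_2R)$ is within distance $8$ of a point $z$ that satisfies all four conditions $l(z)\in A_l$. The set
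\[
G=\{(a,b)\in A_X\times A_Y:\ a+b\in A_{X+Y},\ a+\lambda b\in A_{X+\lambda Y}\}
\]
therefore comes within a bounded distance of every point of a disc of radius $cR$. Hence $\#G\ge cR^2$.

Apply Balog--Szemer\'edi--Gowers to the sums $a+b$, and then to the sums $a+\lambda b$ over the surviving pairs. This gives sets $A',B'$ of size at least $cR$ with $\#(A'+B')\le CR$ and $\#(A'+\lambda B')\le CR$. By Ruzsa's triangle inequality,
\[
\#(B'-\lambda B')\le\frac{\#(A'+B')\,\#(A'+\lambda B')}{\#A'}\le C\,\#B' .
\]
Since $R$ is arbitrarily large, the theorem of Konyagin and {\L}aba proves \eqref{eq:claim}.

\paragraph{Step 5: From cross-ratios to coordinates.}
Take a basis $e_1,\dots,e_d$ consisting of vertices, and write the other vertices as the columns of a matrix. Form the bipartite graph that joins a row to a column when their common entry is nonzero. The \emph{alternating product} of a cycle is obtained by alternately multiplying and dividing by its entries.

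Consider a chordless cycle, labelled $1,u_1,2,u_2,\dots,k,u_k$. In the first $k$ coordinates we have $u_j=\alpha_je_j+\beta_je_{j+1}$, with indices modulo $k$ and $\alpha_j\beta_j\ne0$. Put
\[
\rho_1=1,\quad \rho_{j+1}=-\rho_j\frac{\alpha_j}{\beta_j}\ \ (j<k),\quad X(x)=\sum_{j<k}\rho_jx_j,\quad Y(x)=\rho_kx_k,\quad \lambda=-\frac{\beta_k}{\alpha_k\rho_k}=\pm\prod_{j=1}^k\frac{\beta_j}{\alpha_j}.
\]
Both $X$ and $Y$ vanish on the $d-2$ independent vertices $u_1,\dots,u_{k-2},e_{k+1},\dots,e_d$. In addition, $X$, $Y$, $X+Y$ and $X+\lambda Y$ vanish on $e_k$, $e_1$, $u_{k-1}$ and $u_k$ respectively, and none of these four vertices lies in $\ker X\cap\ker Y$. So all four functionals are admissible, and $\lambda$ is algebraic.

A chord splits a cycle into two shorter cycles whose alternating products multiply to that of the original. By induction, all alternating products are algebraic. Rescale rows and columns so that the entries on a spanning forest equal $1$. This leaves alternating products unchanged. Every other nonzero entry is now the alternating product of a cycle, and so is algebraic. This proves (iii). \qed

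\subsection{Proof of Theorem \ref{thm:lp}(i)}
Let $\Sigma$ be a small closed cap of the $\ell^p$ sphere around the direction of $(1,\dots,1)$, and let $v$ be uniform on $\Sigma$. The sphere is strictly convex and has positive curvature near $\Sigma$, so
\begin{equation}\label{eq:curv}
1-a_v\cdot w\ge c|w-v|^2\qquad(v\in\Sigma,\ \|w\|=1).
\end{equation}
For any fixed $w$, the probability that $|v-w|\le C\sqrt\eps$ is at most $C'\eps^{(d-1)/2}$.

\paragraph{Regular schemes.} Let $t=32\eps$, and let $(Z,Z')$ be an optimal coupling of $\mu_x$ and $\mu_{x+tv}$. With probability at least $3/4$ we have $\|Z-x\|\le8\eps$ and $\|Z'-x-tv\|\le8\eps$. Then $\|Z'-Z\|\ge16\eps$ and $Z'\in B(x,40\eps)$. By \eqref{eq:excess}, for any $L>0$,
\[
\|Z'-Z\|-a_v\cdot(Z'-Z)\le L\eps^2
\]
outside an event of probability at most $\Delta_v(x,t)/(L\eps^2)$. By \eqref{eq:avg}, we can fix $L$ so that this probability averages to at most $1/4$.

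Let $G(x,v)$ be the set of nodes $z$ for which some pair $(z,z')$, with $z'$ a node in $B(x,40\eps)$, has direction within $C\sqrt\eps$ of $v$. By \eqref{eq:curv}, we have shown that $\E_x\E_v\,\mu_x(G(x,v))\ge1/2$. On the other hand, $\mu_x$ does not depend on $v$, and a fixed node belongs to $G(x,v)$ with probability at most $Cm(x)\eps^{(d-1)/2}$. Thus $1/2\le CN\eps^{d+(d-1)/2}$.

\paragraph{Weakly regular schemes.} By \eqref{eq:avg}, Lemma \ref{lem:pair} and \eqref{eq:curv}, for at least half of all $(x,v)$ the vector $v$ is within $C\sqrt\eps$ of the direction of a pair of nodes in $B(x,40\eps)$. There are at most $m(x)^2$ such directions. Since $\min(1,s^2)\le s$ for $s\ge0$,
\[
\tfrac12\le\E_x\min\big(1,Cm(x)^2\eps^{(d-1)/2}\big)\le CN\eps^{d+(d-1)/4}.
\]

\paragraph{Grids.} The same three facts give, for each fixed $v\in\Sigma$, a pair of nodes at distance at most $80\eps$ whose direction is within $C\sqrt\eps$ of $v$. Choose $v$ with $v_1-v_2=3C\sqrt\eps$. The difference $y$ of the two nodes then satisfies $0<y_1-y_2\le C'\eps^{3/2}$. As $y_1-y_2\in\frac1n\Z$, we obtain $n\ge c\eps^{-3/2}$. \qed

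\subsection{Proof of Theorem \ref{thm:lp}(ii)}

\paragraph{Step 1: Periodization and concentration.}
Multiply the coordinates of the sample points by independent random signs and divide by $\delta$. This gives independent uniform points $y_i$ on the torus $\R^d/\mathcal L$, where $\mathcal L=(2/\delta)\Z^d$. Put
\[
n=N(\delta/2)^d\ge\delta^{-(d-1)/2}\Lambda_\delta,\qquad \nu=\frac1n\sum_{i=1}^N\sum_{k\in\mathcal L}\delta_{y_i+k},\qquad \sigma=\nu-\mathrm{Leb}.
\]
Then $\E\sigma=0$.

\begin{lemma}\label{lem:conc}
Let $H$ be a separable Hilbert space. Let $(\xi_z)_{z\in\R^d}$ be a measurable family of linear functionals on $H$ such that $\|\xi_z\|\le M\jp z^{-d-1}$ and $\int\jp z^{d+1}\xi_z(g)^2dz\le C\|g\|_H^2$ for all $g$. Then, with probability at least $1-e^{-\tau}$,
\[
\Big\|\int\xi_z\,d\sigma(z)\Big\|\le C\Big(\frac M{\sqrt n}+\sqrt{\frac\tau n}+\frac{M\tau}n\Big).
\]
\end{lemma}

\begin{proof}
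The integral is the centred sum of the i.i.d.\ functionals $\Xi_i=n^{-1}\sum_k\xi_{y_i+k}$. We have $\sum_k\jp{y+k}^{-d-1}\le C$ for all $y$. Together with the Cauchy--Schwarz inequality, this gives
\[
\|\Xi_i\|\le CM/n,\qquad \sum_i\E\|\Xi_i\|^2\le CM^2/n,\qquad \sum_i\E\,\Xi_i(g)^2\le C\|g\|_H^2/n .
\]
The second bound shows that the expected norm of the centred sum is at most $CM/\sqrt n$. Talagrand's inequality \cite[Theorem 12.5]{BLM} states that, with probability at least $1-e^{-\tau}$, the supremum of a centred empirical process with summands bounded by $U$ and variances at most $V$ is at most twice its mean plus $C(\sqrt{V\tau}+U\tau)$. Apply it on the unit ball of $H$.
\end{proof}

Fix $\delta$-nets of the torus and of the unit sphere. We apply the lemma a bounded number of times for each pair $(\theta,u)$ of net points, with $\tau=C\log(1/\delta)$. All these bounds hold together with probability at least $1-\delta$, and we work on this event. Note that $\tau/n\le C\delta$ and $\tau\le C\sqrt n$.

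\paragraph{Step 2: The smoother.}
Let $K(z)=c\jp z^{-6d}$ have integral one, and define
\[
D(\theta)=\int K(z-\theta)\,d\nu(z),\qquad P_\theta(dz)=\frac{K(z-\theta)\,\nu(dz)}{D(\theta)},\qquad b(\theta)=\int z\,P_\theta(dz).
\]
Apply Lemma \ref{lem:conc} with $H=\R$ to $\jp zK(z)$, to $K(z)$ and $z_jK(z)$, and to the first derivatives of the latter two. At the net points this gives
\begin{equation}\label{eq:basic}
\int\jp{z-\theta}K(z-\theta)\,d\nu\le C,\qquad |D-1|+|\nabla D|+|\nabla b-\mathrm{Id}|\le C\sqrt\delta .
\end{equation}
The first integrand changes by a bounded factor when $\theta$ moves a bounded distance. The derivatives of $K$ of order at most two are bounded by $CK$. Hence \eqref{eq:basic} holds for all $\theta$, and $\theta\mapsto P_\theta(f)$ has second derivatives bounded by $C$, uniformly over $1$-Lipschitz $f:\R^d\to\R$.

In Steps 3--5 we prove that, for all such $f$, all $\theta$ and all unit vectors $u$,
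\begin{equation}\label{eq:key}
\partial_uP_\theta(f)\le\|\partial_ub(\theta)\|+C\delta .
\end{equation}
This implies the theorem, as follows. By \eqref{eq:basic}, $b$ is a diffeomorphism of $\R^d$ with bounded displacement, and $\|\partial_ub\|\ge1/2$. So $x\mapsto P_{b^{-1}(x)}$ is $(1+C_1\delta)$-Lipschitz for $\W$. Let $\Pi:\R^d\to Q$ apply $t\mapsto\operatorname{dist}(t,2\Z)$ in each coordinate. This map is nonexpansive, fixes $Q$, and sends $\delta(y_i+k)$ to the $i$th sample point. Define $\mu_x$ as the image of $P_\theta$ under $z\mapsto\Pi(\delta z)$, where
\[
b(\theta)=\frac{x}{\delta(1+C_1\delta)} .
\]
Then \eqref{eq:round} holds with error $C\delta$, and every weight is at most $C/n$.

By periodicity and the bound on second derivatives, it suffices to prove \eqref{eq:key} for net points $(\theta,u)$. We translate so that $\theta=0$.

\paragraph{Step 3: Slack in the Lipschitz constraint.}
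Let $a=a_u$. For $p\ge2$ we have the standard inequality $\|u+y\|^2\le1+2a\cdot y+(p-1)\|y\|^2$. Hence $\|tu+y\|\le t+a\cdot y+C|y|^2/t$ for $t>0$. Put $g(z)=a\cdot z-f(z)+\text{const}$, with mean zero on the Euclidean unit ball. Since $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:mono}
g(z+tu+y)-g(z)\ge-C|y|^2/t\qquad(t>0,\ y,z\in\R^d).
\end{equation}
Taking $y=-t\nabla g(z)/(2C)$ and letting $t\to0$ gives $\partial_ug\ge c|\nabla g|^2$ almost everywhere.

Now $\partial_uP_\theta(f)=a\cdot\partial_ub-\partial_uP_\theta(g)$, and $a\cdot\partial_ub\le\|\partial_ub\|$. It therefore suffices to show that, at $\theta=0$,
\begin{equation}\label{eq:goal}
D\,\partial_uP_\theta(g)=\int Fg\,d\nu-P_0(g)\,\partial_uD\ge-C\delta,\qquad\text{where }F=-\partial_uK .
\end{equation}
Let $H$ be the Hilbert space of functions in $H^1_{\mathrm{loc}}(\R^d)$ with mean zero on the Euclidean unit ball and with $\|g\|_H^2=\int K|\nabla g|^2<\infty$.

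Write $z=tu+y$ with $y\perp u$. Then $F(z)$ has the sign of $t$, and $|F(z)|\le C|t|\jp z^{-2}K(z)$. Put $s=\sqrt\delta$ and
\[
Sg(z)=\E\,g(\lambda tu+y+sw),
\]
where $\lambda$ is uniform on $[\frac14,\frac12]$ and $w$ is independent and uniform on the Euclidean unit ball of $u^\perp$. By \eqref{eq:mono}, $t\,(g-Sg)\ge-C\delta$ for both signs of $t$. So $F(g-Sg)\ge-C\delta K$, and
\begin{equation}\label{eq:one}
\int Fg\,d\nu\ge\int F\,Sg\,d\nu-C\delta .
\end{equation}
The maps $z\mapsto\lambda tu+y+sw$ change volume and $\jp z$ only by bounded factors. Since $\partial_ug\ge0$, integration by parts gives
\begin{equation}\label{eq:two}
\int F\,Sg\,dz=\int K\,\partial_u(Sg)\,dz\ge c\int K\,\partial_ug\,dz\ge c\|g\|_H^2 .
\end{equation}

\paragraph{Step 4: The sampling error.}
Let $g\in H$ be arbitrary and let $R\ge1$. The potential estimate \cite[Lemma 7.16]{GT} says that
\[
|g(q)|\le CR^d\int_{|q'|\le R}|q-q'|^{1-d}\,|\nabla g(q')|\,dq'\qquad\text{for almost every }|q|\le R.
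\]
We draw two consequences. First, Young's inequality gives $\int_{|q|\le R}g^2\le CR^{8d+2}\|g\|_H^2$. Summing over dyadic $R$,
\begin{equation}\label{eq:var}
\int\jp z^{d+1}K^2g^2\,dz\le C\|g\|_H^2 .
\end{equation}
Second, let $\beta$ be an absolutely continuous probability measure on $\{|q|\le R\}$. For $d\ge3$, the convolution square of $|\cdot|^{1-d}$ is a multiple of $|\cdot|^{2-d}$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
\Big|\int g\,d\beta\Big|\le CR^{4d}\,\mathcal E(\beta)^{1/2}\|g\|_H,\qquad \mathcal E(\beta)=\iint|q-q'|^{2-d}\,d\beta(q)\,d\beta(q') .
\end{equation}
For $t\ne0$, the measure $\beta_z$ that defines $Sg(z)$ is uniform on a cylinder of radius $s$ and length comparable to $|t|$, inside $\{|q|\le2\jp z\}$. If $w'$ is an independent copy of $w$, then
\[
\mathcal E(\beta_z)\le\frac C{|t|}\,\E\int_0^{C|t|}\big(r^2+s^2|w-w'|^2\big)^{(2-d)/2}dr\le\frac{C\jp z}{|t|}\,s^{3-d}\Lambda_\delta .
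\]
By \eqref{eq:energy}, the functionals $\xi_z(g)=F(z)Sg(z)$ satisfy the first hypothesis of Lemma \ref{lem:conc} with $M^2=Cs^{3-d}\Lambda_\delta\le Cn\delta$. They satisfy the second by Jensen's inequality, a change of variables and \eqref{eq:var}. Therefore, simultaneously for all $g\in H$,
\begin{equation}\label{eq:three}
\Big|\int F\,Sg\,d\sigma\Big|\le C\sqrt\delta\,\|g\|_H .
\end{equation}

\paragraph{Step 5: The normalization.}
Let $S'g(z)$ be the mean of $g$ on the Euclidean ball of radius $s$ about $z$. The uniform measure on this ball has energy $Cs^{2-d}\le Cn\sqrt\delta$. Lemma \ref{lem:conc} applies to $\xi_z(g)=K(z)S'g(z)$ and gives $|\int K\,S'g\,d\sigma|\le C\|g\|_H$. By \eqref{eq:var}, the same bound holds with Lebesgue measure in place of $\sigma$. The function $g$ of Step 3 is $C$-Lipschitz, so $|g-S'g|\le Cs$. Hence
\[
|P_0(g)|\le C\big(\sqrt\delta+\|g\|_H\big).
\]
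Combining this with \eqref{eq:basic}, \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, we obtain
\[
D\,\partial_uP_\theta(g)\ge c\|g\|_H^2-C\sqrt\delta\,\|g\|_H-C\delta\ge-C'\delta .
\]
This is \eqref{eq:goal}. \qed

\subsection{Proof of the Statistical Result (Corollary \ref{cor:stat})}
The bias--variance decomposition gives $\mathcal R(T)=\sup_x\big(\W(\mu_x,\delta_x)^2+\sum_i\varphi_i(x)^2\big)$. Put $\eps^2=\mathcal R(T)$, which we may assume is small. By Lemma \ref{lem:round}, $T$ is $\eps$-regular, so Theorem \ref{thm:lp}(i) gives $\eps\ge cN^{-2/(3d-1)}$. Moreover, some ball $B(x,2\eps)$ contains at most $CN\eps^d$ nodes, and these carry at least half of $\mu_x$. So $\eps^2\ge c/(N\eps^d)$, that is, $\eps\ge cN^{-1/(d+2)}$.

Conversely, apply Theorem \ref{thm:lp}(ii) with $\delta=C\max(N^{-1/(d+2)},N^{-2/(3d-1)})$. The bias is at most $C\delta$, and the variance is at most $\max_i\varphi_i\le C/(N\delta^d)\le C\delta^2$. The two exponents agree at $d=5$. \qed

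\subsection{Proof of the Result in the Discussion Section (Theorem \ref{thm:interp})}

\paragraph{Step 1: Existence.}
Complete $\mathcal I$ to a partition by adding singletons. Let $\mu_x$ be the law of $\lfloor x+\sum_IU_I\one_I\rfloor$, with $U_I$ independent and uniform on $[0,1)$. This rounding fixes $\Z^d$ and has bounded error. Using the same $U_I$ at both points gives $\W(\mu_{x+te_i},\mu_x)\le\|te_i\|$. The coupling behind \eqref{eq:shift} gives $\W(\mu_{x+t\one_I},\mu_x)\le\|t\one_I\|$. Decomposing into vertices yields \eqref{eq:round}.

With the single block $I=\{1,\dots,d\}$, the weights are the gaps into which the fractional parts of $x$ cut $[0,1]$. These are the barycentric coordinates of the Kuhn triangulation. This scheme is piecewise affine, and the two bounds above show that it also serves the case $\mathcal I=\emptyset$.

\paragraph{Step 2: Exact alignment.}
Now take any interpolating scheme, translated so that $0\in\Gamma$. Its barycentre $b$ is nonexpansive and fixes $\Gamma$. Let the norm be differentiable at $u$, with gradient $a$, and choose $z_k\in\Gamma$ with $z_k-ku$ bounded. Letting $k\to\infty$ in $\|z_k-b(x)\|\le\|z_k-x\|$ gives $a\cdot(b(x)-x)\ge0$. The gradients $a$ form a symmetric spanning set, so $b(x)=x$.

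All defects therefore vanish. By \eqref{eq:excess}, $\mu_x$ and $\mu_{x+tv}$ have the same image in $\R^d/\R v$ for every exposed $v$. Taking $x=0$ and $t=2\eps$, we find a nonzero node on $\R v\cap B(0,3\eps)$. Since $\Gamma$ is locally finite, the unit ball is a polytope.

Let $Z\sim\mu_x$, and let $E$ be a subspace spanned by vertices. Then:
\begin{enumerate}
\item[(a)] The law of $Z$ modulo $E$ depends only on $x$ modulo $E$. In particular, if $x\in z+E$ for a node $z$, then $Z\in z+E$ almost surely.
\item[(b)] If $E'$ is a complement of $E$ spanned by vertices, and $z,z'$ are nodes, then the point $(z+E)\cap(z'+E')$ is a node. Indeed, by (a) this point is rounded to itself.
\end{enumerate}

\paragraph{Step 3: The node set.}
Take a basis of vertices. By (b), $\Gamma=A_1\times\dots\times A_d$, where each $A_i$ is discrete, unbounded and contains $0$. Let $v$ be a vertex with $v_iv_j\ne0$ for some $i\ne j$, and let $z\in\Gamma$. By (b), $z+tv\in\Gamma$ if and only if $z_i+tv_i\in A_i$, and likewise for $j$. Thus
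\[
(A_i-z_i)/v_i=(A_j-z_j)/v_j\qquad\text{for all }z_i\in A_i,\ z_j\in A_j .
\]
Varying $z_i$ shows that $A_i$ is a group. Rescale all such coordinates so that $A_i=\Z$. The display then gives $|v_i|=|v_j|$. So every vertex is a multiple of a vector in $\{0,\pm1\}^d$.

\paragraph{Step 4: Supports are disjoint.}
Suppose that $v,w$ are two nonparallel such vectors, whose supports $I,J$ intersect and have size at least two.

Assume first that $v_iw_j=-v_jw_i$ for some $i,j\in I\cap J$. The functional $l(x)=v_jx_i-v_ix_j$ is admissible, takes the value $1$ at a node, and has $l(w)=\pm2$. By (b), $w/2$ or $-w/2$ is a node, which is false.

After changing signs, we may therefore assume that $v=\one_I$ and $w=\one_J$. If $J\subset I$, pick $k\in J$ and pass to the basis in which $e_k$ is replaced by $w$, and $e_j$ by $-e_j$ for $j\in J\setminus\{k\}$. This change is unimodular. In the new basis, the old $e_k$ and $v$ are the indicator vectors of $J$ and $(I\setminus J)\cup\{k\}$. The case $I\subset J$ is symmetric. So in all cases we may assume that $1\in I\setminus J$, $2\in J\setminus I$ and $3\in I\cap J$.

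The functionals $x_3$, $x_3-x_1$, $x_3-x_2$ and $x_1+x_2-x_3$ are now admissible. By (a), almost surely
\[
Z_1=Z_2\ \text{ at }x=(\tfrac12,\tfrac12,\tfrac12,0,\dots,0),\qquad Z_1+Z_2=1\ \text{ at }x=(\tfrac12,\tfrac12,0,0,\dots,0).
\]
Also by (a), the law of $(Z_1,Z_2)$ is the same at these two points. This is impossible for integers. Hence the supports are disjoint, and after changing signs the vertices have the stated form.

\paragraph{Step 5: ReLU schemes.}
Suppose that the scheme is ReLU and that some $I\in\mathcal I$ is a proper subset, say with $1,2\in I$ and $3\notin I$. By (a), we can write
\[
\E Z_1Z_3=q(x_1,x_3),\qquad \E Z_2Z_3=q'(x_2,x_3),\qquad \E(Z_1-Z_2)Z_3=q''(x_1-x_2,x_3).
\]
These functions are continuous, and piecewise affine on bounded cubes. Since the first minus the second equals the third,
\[
q(s+t,x_3)-q(t,x_3)=q''(s,x_3)-q''(0,x_3)\qquad\text{for all }s,t .
\]
So $q$ is affine in its first variable. By (a), $Z_1=x_1$ almost surely when $x_1\in\{0,1\}$. As $\E Z_3=x_3$, it follows that $q(x_1,x_3)=x_1x_3$, which is not piecewise affine. Hence $\mathcal I=\emptyset$ or $\mathcal I=\{\{1,\dots,d\}\}$. \qed

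\end{document}
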